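# Tuning the Elastic Net and Other Multi-Penalty Regularization Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well several regularization parameters can be chosen from a single data set. The setting is Gaussian regression with $n$ observations, $p$ features, known noise level $\sigma$, an arbitrary fixed design, and a mean vector of norm at most $\sigma S$. The benchmark is the best parameter vector in the whole positive orthant. For any $m$ penalties that are powers of seminorms, we prove that a randomized validation rule matches this benchmark up to a factor arbitrarily close to one and a remainder of order $\sigma^2m\log(mpS)$. For the two parameters of the elastic net, and $S\ge\sqrt{\min(n,p)}$, the optimal remainder is of exact order $\sigma^2\min\{n,\,p,\,\log S+\log\log p\}$. The lower bound holds for every estimator and every leading constant. In particular, unlike ridge regression, the elastic net cannot be tuned uniformly over the signal: choosing its two parameters can cost as much as estimating all the coefficients.

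## 1. Introduction

We consider regression with a fixed design. One observes
$$y=\mu+\sigma z,\qquad z\sim N(0,I_n),$$
and wants to estimate $\mu\in\mathbb R^n$ by a linear combination of the columns of a known $n\times p$ matrix $X$. Many methods for this task add several penalties to the least-squares criterion. The best known is the elastic net of Zou and Hastie [24], which combines an $\ell_1$-norm with a squared $\ell_2$-norm. Others are the fused Lasso, the sparse group Lasso, and additive splines with one smoothing parameter per component. They all have the following form.

**Definition 1.** Let $J_1,\dots,J_m$ be seminorms on $\mathbb R^p$ and let $q_1,\dots,q_m\ge1$. For $\lambda\in(0,\infty)^m$, the *fit* $f_\lambda(y)$ is $X\beta$, where $\beta$ minimizes
$$\tfrac12\|y-X\beta\|^2+\sum_{i=1}^m\lambda_iJ_i(\beta)^{q_i}.$$
The *elastic net* corresponds to the penalty $\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$.

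The good values of $\lambda$ depend on the unknown $\mu$. We measure the cost of not knowing them by the smallest remainder that an oracle inequality can have.

**Definition 2.** The *oracle risk* is $R^*(\mu)=\inf_\lambda\mathbb E\|f_\lambda(y)-\mu\|^2$. Given $A>1$ and $S>0$, the *price of tuning* is
$$\Delta_A(S)=\sigma^{-2}\inf_{\hat\mu}\ \sup_{\|\mu\|\le\sigma S}\Big(\mathbb E\|\hat\mu-\mu\|^2-A\,R^*(\mu)\Big),$$
where the infimum is over all estimators, possibly randomized.

Ordinary least squares shows that the price is at most $d=\min(n,p)$. For ridge regression it is far smaller. After Li [16] proved the asymptotic optimality of Mallows' criterion, Kneip [13] obtained a bound that gives $\Delta_A(S)\le C(A)$ for all designs and all $S$. Bellec and Yang [6] reached the leading constant one. These results rely on the fits being linear and totally ordered, and the elastic net has neither property.

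Less is known for nonlinear families. The procedures of Baraud, Giraud and Huet [3] and of Bellec [5] apply to any design, but their remainder is at least proportional to the dimension of the selected model. For the elastic net this dimension can be $d$ even when the risk is small. Bellec and Zhang [7] analyze Stein's unbiased risk estimate over finite families of Lipschitz estimators.

The closest work on several penalties is that of Feng and Simon [10]. They show that in split-sample validation each regularization parameter costs about as much as one ordinary parameter, up to a logarithm. They assume that the fit is Lipschitz in $\lambda$ on a bounded range, and their oracle is trained on only part of the sample.

Balcan, Khodak, Sharma and Talwalkar [1] single out the choice of the two elastic-net parameters, with general guarantees, as an unresolved problem. They solve a version in which many independent regression instances are available. The pseudo-dimension of that problem is of order $p$ [2], and [14] treats more general hyperparameters. These results do not bound the risk attainable on one instance.

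In this paper we settle the single-instance problem in the above model. A small example shows why the answer differs from the one for ridge regression. Take two collinear features $x$ and $x/2$, and represent $x$ by the coefficients $(1-s,2s)$. The Lasso penalty selects $s=0$ and the ridge penalty selects $s=1/5$, whatever their level. The elastic-net penalty selects
$$s=\tfrac15\big(1-\lambda_1/(2\lambda_2)\big)_+ .$$
Such continuous sharing between collinear features is the stabilizing effect described in [24] and [9]. It also means that the ratio $\lambda_1/\lambda_2$ stores a real number in the coefficients, and a strong signal protects many digits of this number from the noise. We will add features that read these digits and write them into the fit. An oracle can then use $\lambda$ to pass on a long message about $\mu$.

We now summarize our results. First, for every design, every family in Definition 1 and every $\eta\in(0,1]$, a data-driven $\hat\lambda$ satisfies
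$$\mathbb E\|f_{\hat\lambda}(y)-\mu\|^2\le(1+\eta)\,\mathbb E\inf_\lambda\|f_\lambda(y)-\mu\|^2+\frac{C\sigma^2}{\eta^2}\,m\log\Big(2mp\big(1+\|\mu\|/\sigma\big)\Big).$$
Both sides use the full data, the rule needs no bound on $\|\mu\|$, and the range of $\lambda$ is unrestricted. Second, for the elastic net and $S\ge\sqrt d$,
$$\sup_X\Delta_A(S)\asymp\min\{d,\ \log S+\log\log p\},$$
with constants depending only on $A$, as soon as the right-hand side is large enough. The lower bound uses well-specified models with unit-norm columns. Third, for $m\ge2$ penalties and $n=p=d\le S$, the worst-case price is of order $\min\{d,m\log S\}$.

Section 2 fixes the setting. Section 3 studies how the fit depends on the parameters. Section 4 contains the oracle inequality, the lower bounds and the resulting characterization of the price.

## 2. Mathematical setting

### 2.1. Notation and assumptions

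The norm $\|\cdot\|$ is Euclidean, $P$ is the orthogonal projection onto the range of $X$, and $C$ is an absolute constant that may change from line to line. We make one statistical assumption.

**Assumption 1.** The noise is Gaussian and $\sigma$ is known.

Replacing $y$ by $y/\sigma$ and $\lambda_i$ by $\sigma^{q_i-2}\lambda_i$ divides the fit by $\sigma$. We therefore take $\sigma=1$ in all proofs.

Besides Fano's inequality, we use three classical results.

* *Gaussian concentration* [8, Theorem 5.6]. If $F$ is 1-Lipschitz, then $\mathbb P[F(z)-\mathbb EF(z)>s]\le e^{-s^2/2}$ for $s>0$.
* *John's theorem* [12]. For every seminorm $\nu$ on $\mathbb R^p$ there is a $p\times p$ matrix $E$ with $\|E\beta\|\le\nu(\beta)\le\sqrt p\,\|E\beta\|$.
* *Warren's bound* [22], in the form given in [11]. If $s\ge m$, then $s$ real polynomials of degree at most $k$ in $m$ variables realize at most $(8eks/m)^m$ sign vectors in $\{-,0,+\}^s$.

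### 2.2. Properties of the fit

Call $h:\mathbb R^p\to[0,\infty)$ *admissible* if it is convex and even and $h(0)=0$. Put
$$F_h(\beta)=\tfrac12\|y-X\beta\|^2+h(\beta).$$
This function is constant along each of its directions of recession, so it attains its minimum [20, Theorem 27.1]. We write $f_h(y)=X\beta$ for a minimizer $\beta$. The first lemma collects standard facts.

**Lemma 1.** *Let $h$ be admissible and let $\beta$ minimize $F_h$.*

(a) *For every $\beta'$, we have $F_h(\beta')-F_h(\beta)\ge\frac12\|X\beta'-X\beta\|^2$.*

(b) *The map $f_h$ is well defined and 1-Lipschitz, $f_h(0)=0$, and $f_h(y)=f_h(Py)$.*

(c) *If $h'\ge h$ is admissible, then $\|f_h(y)-f_{h'}(y)\|^2\le h'(\beta)-h(\beta)$.*

*Proof.* Optimality means that $X^\top(y-X\beta)\in\partial h(\beta)$. Expanding the square gives (a), and hence the uniqueness of $X\beta$. Since $\partial h$ is monotone,
$$X^\top r\in\partial h(\beta),\quad X^\top r'\in\partial h(\beta')\quad\Longrightarrow\quad\langle r-r',X\beta-X\beta'\rangle\ge0.\tag{1}$$
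Applied to the residuals of two data vectors, (1) gives the Lipschitz property. The rest of (b) is immediate. For (c), let $\beta'$ minimize $F_{h'}$ and add the inequalities (a) for $h$ and $h'$. This gives $\|X\beta-X\beta'\|^2\le(h'-h)(\beta)-(h'-h)(\beta')$. ∎

The next lemma will let us add noise to the data at a small cost. It is a pathwise relative of the fact that the normalized risk of a proximal denoiser is largest at small noise [19].

**Lemma 2.** *For $h$ admissible, $t\ge1$ and all $\mu,z$,*
$$\|f_h(\mu+z)-\mu\|\le\|f_{th}(\mu+tz)-\mu\|\le t\,\|f_h(\mu+z)-\mu\|.$$

*Proof.* Let $u=f_h(\mu+z)-\mu$ and $v=f_{th}(\mu+tz)-\mu$. Applying (1) with $r=z-u$ and $r'=z-v/t$ gives $\langle v-tu,v-u\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|v\|-t\|u\|)(\|v\|-\|u\|)\le0$. ∎

## 3. Dependence of the fit on the parameters

### 3.1. Finite nets

Let $B\ge1$. A set $\Lambda\subset(0,\infty)^m$ is a *$B$-net* if for every $\lambda$ there is $\lambda'\in\Lambda$ such that
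$$\|f_\lambda(y)-f_{\lambda'}(y)\|\le1/B\qquad\text{for all }y\text{ with }\|Py\|\le B.$$
Let $H(B)$ be the logarithm of the smallest size of a $B$-net.

The relevant scales of $\lambda$ depend on $X$ and can be arbitrarily far apart, so a fixed geometric grid does not bound $H(B)$. Instead we attach a linear subspace to each parameter vector and show that nearby subspaces give nearby fits. We then count the subspaces algebraically, as is usual for covering numbers of semialgebraic sets [23].

**Lemma 3.** *Let $h_1,\dots,h_m$ be admissible on $\mathbb R^p$. For $a\in(0,\infty)^m$, let $f^a$ be the fit with penalty $\sum_ih_i(a_i\beta)$. There is a set $\mathcal A\subset(0,\infty)^m$ with $\log|\mathcal A|\le Cm\log(2mpB)$ such that for every $a$ some $a'\in\mathcal A$ satisfies*
$$\|f^a(y)-f^{a'}(y)\|\le1/(2B)\qquad\text{for all }y\text{ with }\|Py\|\le B.$$

*Proof.* We may assume that $X\neq0$. By Lemma 1(b), we may also assume that $X$ is onto, so that $n\le p$ and $\|y\|\le B$.

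The set $\{h_i\le B^2\}$ is a closed, convex, symmetric neighbourhood of the origin. It is thus the unit ball of a seminorm $\nu_i$. Let $E_i$ be the matrix that John's theorem assigns to $\nu_i$, and define
$$M_a\beta=\big(X\beta/B,\ a_1E_1\beta,\ \dots,\ a_mE_m\beta\big)\in\mathbb R^D,\qquad D=n+mp.$$
Let $\Pi_a$ be the orthogonal projection onto the range of $M_a$, and put
$$\kappa=\frac1{64(m+4)B^4},\qquad\gamma=\frac{\kappa}{\sqrt{(m+1)p}}.$$

We first show that $\|\Pi_a-\Pi_{a'}\|_{\rm op}\le\gamma$ implies the required bound. Write $F_a$ for the objective and $V(a)$ for its minimum, attained at $\beta$. Since $V(a)\le B^2/2$, we have $\|y-X\beta\|\le B$ and $\nu_i(a_i\beta)\le1$. Also $\|X\beta\|\le B$ by Lemma 1(b). Hence $\|M_a\beta\|\le\sqrt{m+1}$.

Choose $\beta'$ with $M_{a'}\beta'=\Pi_{a'}M_a\beta$. Then $\|M_{a'}\beta'-M_a\beta\|\le\kappa/\sqrt p$, and so
$$\|X\beta'-X\beta\|\le\kappa B,\qquad\nu_i(e_i)\le\kappa,\quad\text{where }e_i=a_i'\beta'-a_i\beta.$$
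Let $\beta''=\beta'/(1+\kappa)$. Then $\|X\beta''-X\beta\|\le2\kappa B$. Moreover
$$a_i'\beta''=\frac1{1+\kappa}\,a_i\beta+\frac\kappa{1+\kappa}\,\frac{e_i}\kappa,$$
so convexity gives $h_i(a_i'\beta'')\le h_i(a_i\beta)+\kappa B^2$. Altogether,
$$F_{a'}(\beta'')\le V(a)+(m+4)\kappa B^2.$$
Exchanging the roles of $a$ and $a'$ gives $V(a)\le V(a')+(m+4)\kappa B^2$. Therefore $F_{a'}(\beta'')-V(a')\le2(m+4)\kappa B^2$, and Lemma 1(a) yields
$$\|f^a(y)-f^{a'}(y)\|\le2\kappa B+2B\sqrt{(m+4)\kappa}\le1/(2B).$$

It remains to count. The kernel of $M_a$ does not depend on $a$. After restricting $M_a$ to a fixed complement of this kernel, we have $\Pi_a=M_a(M_a^\top M_a)^{-1}M_a^\top$. By Cramer's rule, each entry of $\Pi_a$ is a ratio of polynomials in $a$ of degree at most $2p$, with positive denominator. Each entry also lies in $[-1,1]$.

Compare every entry with the numbers $j\gamma/D$, for integers $|j|\le D/\gamma+1$. The outcomes are the signs of at most $5D^3/\gamma$ polynomials of degree at most $2p$. If $a$ and $a'$ have the same signs, all entries of $\Pi_a-\Pi_{a'}$ are at most $\gamma/D$ in absolute value, so $\|\Pi_a-\Pi_{a'}\|_{\rm op}\le\gamma$. Let $\mathcal A$ contain one point for each sign vector that occurs. Warren's bound gives $|\mathcal A|\le(80e\,pD^3/\gamma)^m$. ∎

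For the elastic net, the dependence on the number of features can be reduced by a further logarithm.

**Proposition 1.** *For every design and every family in Definition 1,*
$$H(B)\le Cm\log(2mpB).\tag{2}$$
*For the elastic net and every design,*
$$H(B)\le C\big(\log(2dB)+\log\log(3p)\big).\tag{3}$$

*Proof.* For (2), apply Lemma 3 with $h_i=J_i^{q_i}$ and $a_i=\lambda_i^{1/q_i}$.

For (3), write the penalty as $\varphi_\tau(\lambda_1\beta)$, where $\tau=\lambda_2/\lambda_1^2$ and $\varphi_\tau=\|\cdot\|_1+\tau\|\cdot\|_2^2$. Let $\mathcal G$ be the geometric sequence of ratio $1+1/(2B^4)$ that starts at $\tau_-=B^{-6}$ and stops at its first term $\tau_+\ge16pB^6$. Then $|\mathcal G|\le2+4B^4\log(16pB^{12})$.

We move $\tau$ into $\mathcal G$ by raising one parameter, in a way that does not depend on $y$. If $\|Py\|\le B$, the penalty at the original minimizer $\beta$ is at most $B^2/2$. Its increase is bounded as follows.

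* If $\tau<\tau_-$, raise $\lambda_2$ to $\tau_-\lambda_1^2$. The increase is at most $\tau_-(\lambda_1\|\beta\|_1)^2\le1/(4B^2)$.
* If $\tau_-\le\tau\le\tau_+$, raise $\lambda_2$ by a factor of at most $1+1/(2B^4)$. The increase is at most $1/(4B^2)$.
* If $\tau>\tau_+$, raise $\lambda_1$ to $\sqrt{\lambda_2/\tau_+}$. The increase is at most $\sqrt{p\lambda_2/\tau_+}\,\|\beta\|_2\le1/(4B^2)$.

By Lemma 1(c), the fit moves by at most $1/(2B)$.

Now fix $\tau\in\mathcal G$. The function $\bar\varphi(x)=\min\{\varphi_\tau(\beta):X\beta=x\}$ is admissible on the range of $X$, whose dimension is at most $d$. The fit minimizes $\frac12\|Py-x\|^2+\bar\varphi(\lambda_1x)$ over this range. Lemma 3, with $m=1$ and the identity design, provides at most $(2dB)^C$ values of $\lambda_1$ that approximate all others to within $1/(2B)$. The union over $\tau\in\mathcal G$ is a $B$-net. ∎

### 3.2. The thresholding equation

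For the lower bounds we need to exhibit elastic-net fits with a small error. Let $\operatorname{soft}_s(t)=\operatorname{sign}(t)(|t|-s)_+$, acting componentwise. We use the optimality condition of De Mol, De Vito and Rosasco [9, Theorem 1]. In our normalization, it says that $\beta$ is the elastic-net minimizer if and only if
$$2\lambda_2\beta=\operatorname{soft}_{\lambda_1}\big(X^\top(y-X\beta)\big).$$
The solution is thus an explicit function of its residual. Setting
$$\Phi_\lambda(r)=\frac1{2\lambda_2}X\operatorname{soft}_{\lambda_1}(X^\top r),$$
we get $f_\lambda(r+\Phi_\lambda(r))=\Phi_\lambda(r)$ for every $r$. Since $f_\lambda$ is 1-Lipschitz, it follows that
$$\|f_\lambda(\mu+z)-\mu\|\le\|z-r\|+2\|\Phi_\lambda(r)-\mu\|\qquad\text{for every }r.\tag{4}$$
The next lemma shows that this bound survives when we normalize the columns and enlarge the design.

**Lemma 4.** *Let $X$ be a nonzero $n_0\times p_0$ design, and let $n>n_0$ and $p\ge2p_0$. There are an $n\times p$ design with unit columns and a map $\lambda\mapsto\tilde\lambda$ with the following property. For all $\mu,r\in\mathbb R^{n_0}$ and $\tilde z=(z,\zeta,z'')\in\mathbb R^{n_0}\times\mathbb R\times\mathbb R^{n-n_0-1}$, the elastic-net fit $\tilde f$ of the new design satisfies*
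$$\|\tilde f_{\tilde\lambda}(\tilde\mu+\tilde z)-\tilde\mu\|\le|\zeta|+\|z-r\|+2\|\Phi_\lambda(r)-\mu\|,\qquad\tilde\mu=(\mu,0,0).$$
*If $\mu$ is in the range of $X$, then $\tilde\mu$ is in the range of the new design.*

*Proof.* Let $M$ be the largest norm of a column of $X$. Replace each column $X_j$ by the two columns
$$M^{-1}\Big(X_j,\ \pm\sqrt{M^2-\|X_j\|^2},\ 0\Big),$$
and let all remaining columns equal $(0,1,0)$. The claim about the range is clear.

Take $\tilde\lambda=(\lambda_1/M,\,2\lambda_2/M^2)$ and $\tilde r=(r,0,z'')$. In $\tilde\Phi_{\tilde\lambda}(\tilde r)$, both copies of $X_j$ have $M/2$ times the coefficient that $X_j$ has in $\Phi_\lambda(r)$. The remaining columns have coefficient zero. Hence $\tilde\Phi_{\tilde\lambda}(\tilde r)=(\Phi_\lambda(r),0,0)$, and (4) applies. ∎

## 4. Probabilistic error bounds

### 4.1. A data-driven choice

Fix $\alpha\in(0,1]$ and put $t=\sqrt{1+\alpha^2}$. Draw $W\sim N(0,I_n)$ independently of $y$, and form
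$$y^+=y+\sigma\alpha W,\qquad y^-=y-\sigma W/\alpha.$$
These two vectors are independent. This splitting is the basis of the coupled bootstrap [18] and of data fission [15]. Let $\hat\lambda$ be any measurable choice such that
$$\|y^--f_{t\hat\lambda}(y^+)\|^2\le\inf_\lambda\|y^--f_{t\lambda}(y^+)\|^2+\sigma^2.\tag{5}$$
The final estimator is $f_{\hat\lambda}(y)$, computed on the original data.

**Theorem 1.** *Let $\delta\ge1$ and $B=\|\mu\|/\sigma+2(\sqrt d+\sqrt{2\delta})$. With probability at least $1-9e^{-\delta}$,*
$$\|f_{\hat\lambda}(y)-\mu\|\le\sqrt{1+\alpha^2}\,\inf_\lambda\|f_\lambda(y)-\mu\|+\frac{20\sigma}\alpha\sqrt{\delta+H(B)}.$$

*Proof.* The vectors $z'=(z+\alpha W)/t$ and $\xi=(\alpha z-W)/t$ are independent and standard Gaussian. We have $y^+=\mu+tz'$ and $y^-=\mu+(t/\alpha)\xi$. Define
$$u_\lambda=f_\lambda(\mu+z)-\mu,\qquad u'_\lambda=f_\lambda(\mu+z')-\mu,\qquad v_\lambda=f_{t\lambda}(y^+)-\mu.$$
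Let $\Lambda$ be a smallest $B$-net and put $\ell=\sqrt{2(\delta+H(B))}$. Consider three events.

1. The norms of $Pz$, $Pz'$ and $P\xi$ are at most $\sqrt d+\sqrt{2\delta}$.
2. For all $\lambda\in\Lambda$, both $\|u_\lambda\|$ and $\|u'_\lambda\|$ are within $\ell$ of their common mean.
3. For all $\lambda\in\Lambda$, $|\langle\xi,f_\lambda(y^+)-\mu\rangle|\le\ell\,\|f_\lambda(y^+)-\mu\|$.

By Gaussian concentration and the union bound, they fail with probability at most $3e^{-\delta}$, $4e^{-\delta}$ and $2e^{-\delta}$ respectively. For the second we use Lemma 1(b), and for the third we condition on $y^+$.

Assume that all three hold. Then the projections of $y$, $\mu+z'$, $y^+$ and $\xi$ have norm at most $B$. Approximate $\lambda$ and $t\lambda$ by points of $\Lambda$, and recall that differences of fits lie in the range of $P$. For every $\lambda\in(0,\infty)^m$ we obtain
$$\big|\|u_\lambda\|-\|u'_\lambda\|\big|\le2\ell+2,\qquad|\langle\xi,v_\lambda\rangle|\le\ell(\|v_\lambda\|+1)+1.\tag{6}$$

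Put $b=2t\ell/\alpha$, and note that $\ell\ge\sqrt2$ and $b\ge4$. Expanding (5) and using (6), we get
$$\|v_{\hat\lambda}\|^2-\|v_\lambda\|^2\le\frac{2t}\alpha\langle\xi,v_{\hat\lambda}-v_\lambda\rangle+1\le b\big(\|v_{\hat\lambda}\|+\|v_\lambda\|\big)+b^2.$$
Completing the squares gives $\|v_{\hat\lambda}\|\le\|v_\lambda\|+2b$.

By Lemma 2, $\|u'_\lambda\|\le\|v_\lambda\|\le t\|u'_\lambda\|$ for all $\lambda$. Together with (6), this yields
$$\|u_{\hat\lambda}\|\le t\|u_\lambda\|+(1+t)(2\ell+2)+2b\le t\|u_\lambda\|+14\ell/\alpha.$$
Taking the infimum over $\lambda$ completes the proof. ∎

The bound announced in the Introduction follows by integration.

**Corollary 1.** *Let $\eta\in(0,1]$, $\alpha^2=\eta/3$ and $\|\mu\|\le\sigma S$. Then*
$$\mathbb E\|f_{\hat\lambda}(y)-\mu\|^2\le(1+\eta)\,\mathbb E\inf_\lambda\|f_\lambda(y)-\mu\|^2+C\eta^{-2}\sigma^2\Psi,$$
*with $\Psi=m\log(2mp(1+S))$. For the elastic net one may take $\Psi=\log(2d(1+S))+\log\log(3p)$.*

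*Proof.* In Theorem 1 we have $B\le(S+5\sqrt d)\sqrt\delta$, so Proposition 1 gives $\delta+H(B)\le C\delta\Psi$. Square the bound of the theorem, using
$$(x+x')^2\le(1+\alpha^2)x^2+2\alpha^{-2}x'^2\qquad\text{and}\qquad(1+\alpha^2)^2\le1+\eta.$$
Thus $\|u_{\hat\lambda}\|^2-(1+\eta)\inf_\lambda\|u_\lambda\|^2$ exceeds $C\eta^{-2}\delta\Psi$ with probability at most $9e^{-\delta}$. Since $\hat\lambda$ does not depend on $\delta$, we can integrate over $\delta\ge1$. ∎

**Remark 1.** The benchmark in Corollary 1 may choose $\lambda$ after seeing the noise, so it is at most $R^*(\mu)$. The lower bounds below hold already against $R^*(\mu)$.

### 4.2. Lower bounds: strong signals and large dictionaries

We first show that the dependence on $S$ is necessary. The design consists of layers of features. Layer $0$ plays the role of the two-feature example in the Introduction. Each later layer reads one digit of the number it receives, marks that digit in the fit, and passes on the rest.

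Digit extraction is familiar from lower bounds for neural networks [4], and it has been implemented by linear programs in bilevel optimization [21]. Exponentially long regularization paths were built in [17]. Here we need in addition that exponentially many fits be well separated, and that each be reached from noisy data at a deterministic $\lambda$.

**Proposition 2.** *Let $N\ge16$ and $k\ge1$ be integers, and let $n,p\ge5kN$. There are an $n\times p$ design with unit columns and $N^k$ vectors $\mu_\omega$ in its range such that, for the elastic net,*
$$\|\mu_\omega\|\le\sigma(20N)^{11k},\qquad R^*(\mu_\omega)\le25\,\sigma^2k,$$
*while the risk of every estimator, averaged over $\omega$, is at least $\frac18\sigma^2k\log N$.*

*Proof.* We build a design with $n_0=kN+2k+1$ rows and $p_0=2kN+2$ columns, and apply Lemma 4 at the end.

*Step 1: the design.* Put
$$L=20N,\qquad G_i=L^{3(k+1-i)},\qquad K=L^{6k+4},\qquad T=5K,\qquad\rho^2=\tfrac12\log N.$$
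Denote the standard basis of $\mathbb R^{n_0}$ by
$$a_0,\dots,a_k,\qquad b_1,\dots,b_k,\qquad e_{i,w}\quad(1\le i\le k,\ 0\le w<N),$$
and set $b_0=b_{k+1}=e_{0,0}=0$. Layer $0$ has indices $j\in\{0,1\}$. Layers $1,\dots,k$ have indices $0\le j<2N$. With $\pi_j=j\bmod2$, define
$$x_{ij}=T\big(a_i+jb_i-L\pi_jb_{i+1}\big)+\rho\,e_{i,\lfloor j/2\rfloor}.$$
The columns of $X$ are $x_{ij}/c_{ij}$, where
$$c_{00}=K,\qquad c_{01}=2K,\qquad c_{ij}=G_i(4N^2+j^2)\quad(i\ge1).$$

*Step 2: the signals.* For $\omega\in\{0,\dots,N-1\}^k$, let
$$\mu_\omega=T\sum_{i=0}^ka_i+\rho\sum_{i=1}^ke_{i,\omega_i}.$$
Then $\|\mu_\omega\|\le T\sqrt{3k}\le L^{11k}$. Fix $\omega$, put $\omega_0=0$, and define
$$s_k=\tfrac12,\qquad s_{i-1}=\frac{2\omega_i+s_i}L\in\big(0,\tfrac1{10}\big)\quad(i=k,\dots,1).$$
In layer $i$, call the indices $2\omega_i$ and $2\omega_i+1$ *active*. Give them the weights $\theta_{i,2\omega_i}=1-s_i$ and $\theta_{i,2\omega_i+1}=s_i$, and let all other $\theta_{ij}$ be zero. The $b_i$-coordinate of $\sum\theta_{ij}x_{ij}$ is $T(2\omega_i+s_i-Ls_{i-1})=0$. Hence $\sum\theta_{ij}x_{ij}=\mu_\omega$.

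We take $\lambda=(1,\varepsilon/2)$ and put $g_{ij}=\varepsilon c_{ij}^2\theta_{ij}$. By the definition of $\Phi_\lambda$, we have $\Phi_\lambda(r)=\mu_\omega$ provided that
$$\langle x_{ij},r\rangle=c_{ij}+g_{ij}\quad\text{for active }(i,j),\qquad|\langle x_{ij},r\rangle|\le c_{ij}\quad\text{otherwise}.\tag{7}$$
We now find a deterministic $\varepsilon$, and a vector $r$ close to $z$, that satisfy (7).

*Step 3: the equalities.* Let $\varepsilon\in[0,4/K]$. For $i\ge1$ we have $c_{ij}\le8N^2L^{3k}$, and so $0\le g_{ij}\le1$. Let $\bar z_{i,w}$ be the $e_{i,w}$-coordinate of $z$, clipped to $[-N,N]$. We look for $r$ of the form
$$r=\frac1T\sum_{i=0}^kU_ia_i+\frac1T\sum_{i=1}^kV_ib_i+\sum_{i,w}\bar z_{i,w}e_{i,w}.$$
With $V_0=V_{k+1}=\bar z_{0,0}=0$, this gives
$$\langle x_{ij},r\rangle=U_i+jV_i-L\pi_jV_{i+1}+\rho\,\bar z_{i,\lfloor j/2\rfloor}.$$
For $i=k,\dots,1$, set
$$V_i=G_i(4\omega_i+1)+D_i,\qquad D_i=LV_{i+1}+g_{i,2\omega_i+1}-g_{i,2\omega_i}.$$
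For $i=0,\dots,k$, set
$$U_i=c_{i,2\omega_i}+g_{i,2\omega_i}-2\omega_iV_i-\rho\,\bar z_{i,\omega_i}.$$
All the equalities in (7) then hold, except possibly the one for $(0,1)$.

We have $|D_i|\le L|V_{i+1}|+1$ and $2N(4NL+1)\le L^3$. Downward induction from $V_{k+1}=0$ therefore gives
$$2N\big(L|V_{i+1}|+1\big)\le G_i,\qquad|V_i|\le4NG_i\qquad(1\le i\le k).\tag{8}$$
The remaining equality reads
$$\varepsilon K^2(1-5s_0)=K+LV_1.\tag{9}$$
Here $V_1$ is an affine function of $\varepsilon$ that does not depend on $z$. By (8), the right-hand side of (9) stays in $(0,2K)$. The left-hand side is $0$ at $\varepsilon=0$ and exceeds $2K$ at $\varepsilon=4/K$. So (9) has a solution $\varepsilon\in(0,4/K)$ that depends only on $\omega$. We fix it.

*Step 4: the inequalities.* Let $i\ge1$, let $j$ be inactive, and put $l=j-2\omega_i$. Substitution gives
$$\langle x_{ij},r\rangle-c_{ij}=-G_i\,l(l-1)+\Big[g_{i,2\omega_i}+lD_i-L\pi_jV_{i+1}+\rho\big(\bar z_{i,\lfloor j/2\rfloor}-\bar z_{i,\omega_i}\big)\Big].$$
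Since $l\notin\{0,1\}$ and $|l|\le2N-1$, we have $2\le l(l-1)\le4N^2$. By (8), the absolute value of the bracket is at most
$$2N(L|V_{i+1}|+1)+2\rho N\le2G_i.$$
The difference $\langle x_{ij},r\rangle-c_{ij}$ thus lies in $[-(4N^2+2)G_i,\,0]$, which is contained in $[-2c_{ij},0]$. This proves (7).

*Step 5: the oracle risk.* We have $|U_0|\le5K$, and (8) gives $|U_i|,|V_i|\le L^2G_1\le K$ for $i\ge1$. So the $2k+1$ coordinates of $r$ along the $a_i$ and $b_i$ are at most $1$ in absolute value. For the other coordinates we use $(|x|-N)_+\le x^2/(4N)$. We obtain
$$\mathbb E\|z-r\|^2\le4(2k+1)+kN\cdot\frac3{16N^2}\le13k.$$
For the design of Lemma 4, it follows that $R^*(\mu_\omega)\le(1+\sqrt{13k})^2\le25k$.

*Step 6: arbitrary estimators.* Let $\omega$ be uniform. The digit $\omega_i$ affects only the block of coordinates $(e_{i,w})_w$. Its mutual information with $y$ is therefore at most $\rho^2/2=\frac14\log N$. By Fano's inequality, any guess of $\omega_i$ is wrong with probability at least
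$$1-\frac{\frac14\log N+\log2}{\log N}\ge\frac12.$$
Given $\hat\mu$, guess the $w$ for which $\rho e_{i,w}$ is nearest to the $i$-th block of $\hat\mu$. A wrong guess forces a squared error of at least $\rho^2/2$ in that block. Summing over the blocks gives an average risk of at least $k\rho^2/4=\frac18k\log N$. ∎

**Remark 2.** In this construction $\lambda_1$ is the same for all $\omega$. So the lower bound persists if $\lambda_1$ is given and only the ridge parameter has to be chosen, although that task has a bounded price when $\lambda_1=0$ [13].

The term $\log\log p$ has another source. Repeating a feature leaves its $\ell_1$ cost unchanged but lowers its $\ell_2$ cost. The two parameters can then isolate one feature by suppressing some competitors through the first penalty and the others through the second.

**Proposition 3.** *Let $k\ge1$, $n>k$ and $\log\log p\ge3k$. There are an $n\times p$ design with unit columns and $2^k$ vectors $\mu_j$ in its range such that, for the elastic net,*
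$$\|\mu_j\|=\sigma\sqrt k,\qquad R^*(\mu_j)\le60\,\sigma^2,$$
*while the risk of every estimator, averaged over $j$, is at least $\sigma^2k/7$.*

*Proof.* Let $\mu_1,\dots,\mu_{2^k}$ enumerate $\{-1,1\}^k$ and put $Q=4k^2$. For each $l$, let $X$ contain $Q^{3l}$ copies of the column $Q^{-l}\mu_l$. The number $p_0$ of columns satisfies
$$\log(2p_0)\le\log4+3\cdot2^k\log Q\le e^{3k},$$
so Lemma 4 applies.

Fix $j$ and take $\lambda=(Q^{-j},Q^j)$. Summing over the copies gives
$$\Phi_\lambda(r)=\frac12\sum_lQ^{l-j}\operatorname{soft}_{Q^{l-j}}\big(\langle\mu_l,r\rangle\big)\,\mu_l.$$
Let $z^\circ$ be the projection of $z$ onto $\{v:v\perp\mu_j,\ \|v\|\le k\}$, and let $r=z^\circ+3\mu_j/k$.

Since $\langle\mu_j,r\rangle=3$, the term $l=j$ equals $\mu_j$. For all $l$ we have $|\langle\mu_l,r\rangle|\le4k^{3/2}\le Q$. Hence the terms with $l>j$ vanish, and those with $l<j$ have total norm at most $2k^2/(Q-1)\le1$. Thus $\|\Phi_\lambda(r)-\mu_j\|\le1$. Furthermore,
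$$\|z-r\|\le\frac{|\langle z,\mu_j\rangle|}{\sqrt k}+\frac3{\sqrt k}+(\|z\|-k)_+.$$
The last term is at most $\|z\|^2/(4k)$, so the $L^2$-norm of $\|z-r\|$ is at most $4.5$. Lemma 4 gives $R^*(\mu_j)\le(1+4.5+2)^2\le60$.

When $j$ is uniform, the coordinates of $\mu_j$ are independent signs. Any guess of one sign is wrong with probability at least $\mathbb P[z_1>1]>1/7$. An estimate with the wrong sign has squared error at least $1$ in that coordinate. ∎

### 4.3. The price of tuning

We can now state the main result.

**Theorem 2.** *For every $A>1$ there are positive constants $c_A$, $C_A$ and $\psi_A$ with the following property. Let $n,p\ge3$ and $S\ge\sqrt d$, and suppose that*
$$\psi=\min\{d,\ \log S+\log\log p\}\ge\psi_A.$$
*Then the price of tuning the elastic net satisfies*
$$c_A\psi\le\sup_{X\in\mathbb R^{n\times p}}\Delta_A(S)\le C_A\psi.$$
*The lower bound remains true if the columns of $X$ have unit norm and $\mu$ is known to lie in the range of $X$.*

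*Proof.* The estimator $Py$ has risk at most $d+\|\mu-P\mu\|^2\le d+R^*(\mu)$. Since $d\le S^2$, Corollary 1 with $\eta=\min\{1,A-1\}$ bounds the price by $C_A(\log S+\log\log p)$. This proves the upper bound.

For the lower bound, at least one of $\psi_1=\min\{d,\log S\}$ and $\psi_2=\min\{d,\log\log p\}$ is at least $\psi/2$.

Suppose that $\psi_1\ge\psi/2$. Let $N$ be the least integer with $\log N\ge8(25A+1)$, and take $k=\lfloor\psi_1/(5N)\rfloor$. Since $11\log(20N)\le5N$, the vectors of Proposition 2 have norm at most $S$. Hence
$$\Delta_A(S)\ge k\big(\tfrac18\log N-25A\big)\ge k.$$

Suppose instead that $\psi_2\ge\psi/2$. Take $k=\lfloor\psi_2/3\rfloor$. Then $k<n$ and $\sqrt k\le S$, and Proposition 3 gives $\Delta_A(S)\ge k/7-60A$.

In both cases the bound is at least $c_A\psi$ when $\psi_A$ is large enough. ∎

**Remark 3.** Letting $S\to\infty$, we see that an oracle inequality for the elastic net that is valid for all $X$ and $\mu$, with a fixed leading constant, must have a remainder of order $\sigma^2d$. Ordinary least squares already achieves this. By contrast, if $\|\mu\|/\sigma$ and $\log p$ are at most polynomial in $n$, the rule (5) has a remainder of order $\sigma^2\log n$ for every design.

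Finally, the linear dependence on $m$ in Corollary 1 cannot be improved.

**Theorem 3.** *For every $A>1$ there are positive constants $c_A$, $C_A$ and $d_A$ such that, for $n=p=d\ge d_A$, $2\le m\le d$ and $S\ge d$,*
$$c_A\min\{d,m\log S\}\le\sup\Delta_A(S)\le C_A\min\{d,m\log S\}.$$
*The supremum is over all designs and all families of $m$ penalties in Definition 1.*

*Proof.* The upper bound follows as before from the estimator $Py$ and Corollary 1, because $m,p\le S$.

For the lower bound, take $N$ as in the previous proof and set
$$k=\Big\lfloor\frac{\min\{d,\log S\}}{10N}\Big\rfloor,\qquad g=\min\Big\{\Big\lfloor\frac m2\Big\rfloor,\ \Big\lfloor\frac d{5kN}\Big\rfloor\Big\}.$$
Both are at least $1$ when $d_A$ is large enough. Let $X$ be block diagonal, with $g$ copies of the $5kN\times5kN$ design of Proposition 2, padded with zeros. Give each block its own pair of elastic-net penalties, and let any unused seminorms be zero.

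Let $\mu$ range over the concatenations of $g$ vectors $\mu_\omega$. Since $g\le S$ and $(20N)^{11k}\le\sqrt S$, we have $\|\mu\|\le S$. The objective separates over the blocks, so $R^*(\mu)\le25kg$. Step 6 of Proposition 2 applies to each of the $kg$ digits, so every estimator has average risk at least $\frac18kg\log N$. Therefore
$$\Delta_A(S)\ge kg\ge\frac{\min\{d,m\log S\}}{60N}.\qquad∎$$

We end by comparing these bounds with [10]. In the Gaussian model, Corollary 1 shows that the cost of one logarithm per parameter needs no Lipschitz assumption and no bounded range, and that it holds against the full-sample oracle. Theorems 2 and 3 show that this logarithm must contain the signal strength, already for two parameters. Our results concern the in-sample loss with known $\sigma$. They do not determine the best dependence of the constants on $A$, or the computational cost of (5).
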